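# EVALUATIONS AGAINST PROJECTIONS: OPTIMAL RATES FOR MILDLY NONLINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the inequality $a(u,v-u)\ge (Au,v-u)$ on a closed convex subset $M$ of an infinite-dimensional Hilbert space, where the Lipschitz constant $\gamma$ of $A$ is less than the coercivity constant $\alpha$ of $a$. The least worst-case error of a deterministic method using $m$ evaluations of $A$ and $n$ projections onto $M$ is found to within the factor $2\alpha/(\alpha-\gamma)$. This is done whenever one of $m,n$ divides the other, and for all remaining ratios $m/n$ outside at most one interval. Except when the constants satisfy one explicit equation, no such method is asymptotically optimal in both counts.

Two elementary calculations are placed in the appendix.

---

Throughout, $H$ is an infinite-dimensional real Hilbert space, identified with its dual, and $P_M$ is the projection onto a nonempty closed convex set $M\subset H$. We are given a bilinear form $a(u,v)=(Tu,v)$ and an operator $A:H\to H$ such that, for all $v,w\in H$,

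$$a(v,v)\ge\alpha\|v\|^2,\qquad |a(v,w)|\le\beta\|v\|\,\|w\|, \tag{1}$$

$$\|Av-Aw\|\le\gamma\|v-w\|,\qquad 0<\gamma<\alpha\le\beta. \tag{2}$$

**PROBLEM 1**

Determine $u\in M$ for which

$$a(u,v-u)\ge (Au,v-u)\qquad\text{for all } v\in M. \tag{3}$$

Lions and Stampacchia [6] treated constant $A$. Noor [9] extended their argument by showing that, for small $\zeta>0$, the map $v\mapsto P_M(v-\zeta(Tv-Av))$ contracts by the factor

$$\sqrt{1-2\zeta\alpha+\zeta^2\beta^2}+\zeta\gamma. \tag{4}$$

He also assumed $A$ antimonotone, but the contraction argument uses only (1) and (2). These conditions therefore give a unique solution. Each step of his iteration spends one evaluation of $A$ and one projection. We ask how far (4) can be improved by any method, and how far one kind of operation can replace the other.

Sharp contraction factors are known for particular splitting methods; see Giselsson [4] and Ryu, Taylor, Bergeling and Giselsson [11]. Park and Ryu [10] found the exact complexity of reducing the fixed-point residual of one unknown contraction. Lower bounds for projections onto a pair of subspaces are given in [13]. When two different operations are counted, sliding methods, beginning with Lan [5] for convex minimization, make each count optimal up to a constant factor. For linearly convergent methods, such a factor leaves the exponential rate undetermined. We know of no earlier determination of that rate as a joint function of the two counts in Problem 1.

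**Definition**

An *$(m,n)$-method* is a deterministic procedure which knows $a,\alpha,\beta,\gamma$, makes at most $m$ evaluations $w\mapsto Aw$ and at most $n$ projections $z\mapsto P_Mz$, and returns a point $\hat u\in H$. The points and the order of the calls may depend in any way on earlier answers. All other computation is free. Put

$$E(m,n)=\sup_a\ \inf_{\text{methods}}\ \sup_{A,M}\ \|\hat u-u\|,$$

where $a$ satisfies (1), $A$ satisfies (2), and the solution satisfies $\|u\|\le1$.

A *cycle* is a maximal run of consecutive evaluations together with the maximal run of projections following it, both runs being nonempty. Projections before the first evaluation, and evaluations after the last projection, belong to no cycle.

We write

$$\sigma=\sqrt{\alpha^2-\gamma^2},\qquad \omega=\sqrt{\beta^2-\alpha^2},\qquad \tau=\sqrt{\beta^2-\gamma^2},\qquad C=\frac{2\alpha}{\alpha-\gamma},$$

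and define $p,q>0$ and a function $\theta$ by

$$\cosh p=\frac\alpha\gamma,\qquad \sinh q=\frac\sigma\omega,\qquad \theta(s)=\frac{\cosh\frac{s-p}2}{\cosh\frac{s+p}2}. \tag{5}$$

Thus $\alpha\pm\sigma=\gamma e^{\pm p}$. If $\omega>0$, then $\tau\pm\sigma=\omega e^{\pm q}$. If $\omega=0$, we take $q=\infty$. By Theorem 5 of the appendix, $\theta$ decreases from $\theta(0)=1$ to $\theta(\infty)=e^{-p}$, and $g=-\log\theta$ is strictly concave on $[0,\infty)$.

**Theorem 1.**

*Let $m,n\ge1$ and $r=\min(m,n)$. Write $m=i_1+\dots+i_r$ and $n=j_1+\dots+j_r$, with the integer terms of each sum nondecreasing and differing by at most one. Then*

$$\frac1C\max\Big\{\prod_{k=1}^r\theta(i_kp),\ \prod_{k=1}^r\theta(j_kq)\Big\}\ \le\ E(m,n)\ \le\ C\prod_{k=1}^r\max\{\theta(i_kp),\theta(j_kq)\}. \tag{6}$$

*In particular, if one of $m,n$ divides the other, then $E(m,n)$ is within a factor $C$ of*

$$\theta\Big(\frac{\min(mp,nq)}{r}\Big)^{r}.$$

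*More generally, the two bounds in (6) differ only by their constants unless $m>n$ and $\lfloor m/n\rfloor<q/p<\lceil m/n\rceil$, or $n>m$ and $\lfloor n/m\rfloor<p/q<\lceil n/m\rceil$.*

The proof rests on four lemmas, of which the first two construct examples. Fix a linear isometry $J$ of $H$ with $J^*=-J$. In these two lemmas we take

$$T=\alpha I+\omega J,$$

which satisfies (1).

The examples are built while the method runs, as with the resisting oracles of Nemirovsky and Yudin [8]. Call a unit vector $e$ *fresh* if $e$ and $Je$ are orthogonal to all previously chosen fresh vectors and to all points submitted so far. These points include the current one, and include $\hat u$ once it has been announced. In each example we check that every answer is determined by the choices already made. A deterministic method then behaves in the same way on the completed example.

**Lemma 1.**

*For every $(m,n)$-method there are a subspace $M$ and an affine operator $A$ satisfying (2) such that $\|u\|\le1$ and*

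$$\|\hat u-u\|\ge C^{-1}\prod\theta(ip).$$

*The product is over the cycles performed on this example, and $i$ is the number of evaluations in the cycle.*

**Proof**

Choose a fresh $e_l$ at the $l$-th evaluation. If there are $N-1$ evaluations in all, choose a fresh $e_N$ after the output. Divide $1,\dots,N$ into consecutive blocks: a block ends at $N$, and at each $l$ for which the $l$-th evaluation is directly followed by a projection. The blocks other than the last correspond to the cycles.

Put $x_0=(\alpha-\gamma)/\gamma$. On a block $B=\{h+1,\dots,h+i\}$ define

$$x_{h+l}=x_h\frac{c_l}{c_0}\quad(1\le l\le i),\qquad c_l=\cosh\Big(\Big(l-\frac{i+1}2\Big)p\Big).$$

Then $x_{h+i}=\theta(ip)x_h$. Set

$$u_B=\sum_{l\in B}x_le_l,\qquad M=\operatorname{span}\{u_B\},\qquad Aw=\gamma x_0e_1+\gamma\sum_{l=1}^{N-1}(w,e_l)e_{l+1}.$$

This $A$ satisfies (2).

The point of the $l$-th evaluation is orthogonal to $e_l,\dots,e_N$, so its answer involves only $e_1,\dots,e_l$. When a projection is requested, all blocks begun so far are complete, and the point is orthogonal to the later $u_B$. Its answer is therefore also determined.

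We show that $u=\sum_Bu_B$ solves (3). Since $(Ju,u_B)=0$,

$$(Tu-Au,u_B)=\sum_{l\in B}x_l(\alpha x_l-\gamma x_{l-1}).$$

The relations $2\alpha c_l=\gamma(c_{l-1}+c_{l+1})$ and $c_l=c_{i+1-l}$ give

$$\sum_{l=1}^ic_l(\alpha c_l-\gamma c_{l-1})=\frac\gamma2(c_ic_{i+1}-c_0c_1)=0.$$

Hence $Tu-Au\perp M$, as required. Also $\alpha\|u\|^2=(Au,u)\le\gamma\|u\|^2+\gamma x_0\|u\|$, so $\|u\|\le1$.

Finally, $\hat u\perp e_N$ gives

$$\|\hat u-u\|\ge x_N=x_0\prod_B\theta(|B|p).$$

The last block contributes at least $e^{-p}\ge\gamma/(2\alpha)$, and $x_0\gamma/(2\alpha)=C^{-1}$. ∎

In that example $A$ is a shift, and $M$ is fitted to the order of the calls. In the next one the roles are exchanged.

**Lemma 2.**

*For every $(m,n)$-method there are a subspace $M$ and an affine operator $A$ satisfying (2) such that $\|u\|\le1$ and*

$$\|\hat u-u\|\ge \tfrac12\prod\theta(jq).$$

*The product is over the cycles performed on this example, and $j$ is the number of projections in the cycle.*

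**Proof**

Choose a fresh $e_0$ at the first evaluation, or after the output if there is no evaluation. Number the subsequent projections $1,\dots,N$, and choose a fresh $e_l$ at the $l$-th of them. After the output choose a fresh $e_{N+1}$. Divide $1,\dots,N$ into blocks according to the cycles.

Put $\kappa=\sqrt{\tau/(\alpha-\gamma)}$ and $x_0=1/(2\kappa)$. Note that $\kappa\ge1$. If $\omega>0$, define on a block $B=\{h+1,\dots,h+j\}$

$$x_{h+l}=x_h\frac{\cosh\eta_l}{\cosh\eta_0}\quad(1\le l\le j),\qquad \eta_l=\frac{jq+p}2-lq.$$

If $\omega=0$, take $x_{h+l}=0$ for $0<l<j$ and $x_{h+j}=e^{-p}x_h$. In both cases $x_{h+j}=\theta(jq)x_h>0$. Set

$$u_B=\sum_{l\in B}(x_{l-1}e_l-x_lJe_l),\qquad d_B=\tau\sum_{l\in B}(x_{l-1}e_l+x_lJe_l),\qquad y_B=Tu_B-d_B.$$

The rest of the proof has three steps.

*(i) $\|y_B\|=\gamma\|u_B\|$.*

Expansion gives

$$\|y_B\|^2-\gamma^2\|u_B\|^2=2\tau\sum_{l\in B}\Big[\tau(x_{l-1}^2+x_l^2)-2\omega x_{l-1}x_l-\alpha(x_{l-1}^2-x_l^2)\Big]. \tag{7}$$

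If $\omega=0$, then $\tau=\sigma$, and the sum is $(\alpha+\sigma)x_{h+j}^2-(\alpha-\sigma)x_h^2=0$.

If $\omega>0$, we may by homogeneity take $x_{h+l}=\cosh\eta_l$. With $\xi=\eta_{l-1}+\eta_l$,

$$\cosh^2\eta_{l-1}+\cosh^2\eta_l=1+\cosh\xi\cosh q,\qquad 2\cosh\eta_{l-1}\cosh\eta_l=\cosh\xi+\cosh q.$$

Since $\tau=\omega\cosh q$ and $\sigma=\omega\sinh q$, the first two terms of the bracket together equal

$$\sigma\sinh q\cosh\xi=\frac\sigma2(\sinh2\eta_{l-1}-\sinh2\eta_l).$$

Now $2\eta_0=p+jq$ and $2\eta_j=p-jq$. The sum in (7) therefore telescopes to $(\sigma\cosh p-\alpha\sinh p)\sinh (jq)$, which is zero.

*(ii) The example.*

Put $v_l=e_{l+1}-Je_l$ for $0\le l<N$, and $v_N=\kappa e_{N+1}-Je_N$. These vectors are mutually orthogonal. Define

$$M=\operatorname{span}\{v_0,\dots,v_N\},\qquad Aw=-x_0(T+\tau I)Je_0+Lw,$$

$$Lw=\sum_B\frac{(w,u_B)}{\|u_B\|^2}\,y_B+\gamma(w,e_{N+1})e_{N+1}.$$

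The terms of $L$ act on mutually orthogonal subspaces, so (i) gives $\|L\|\le\gamma$.

A projection before the first evaluation has answer $0$. The point of projection number $l$ is orthogonal to $v_l,\dots,v_N$, so its answer is determined by $e_0,\dots,e_l$. At an evaluation, all blocks begun so far are complete, and the point is orthogonal to the later $u_B$ and to $e_{N+1}$. Thus every answer is determined when it is requested.

*(iii) The solution.*

Let

$$u=\sum_{l=0}^Nx_lv_l=-x_0Je_0+\sum_Bu_B+\kappa x_Ne_{N+1}.$$

Then $u\in M$, and

$$Tu-Au=\tau x_0Je_0+\sum_Bd_B+\kappa x_N(T-\gamma I)e_{N+1}.$$

The inner product of this vector with $v_l$ is $\tau x_l-\tau x_l=0$; for $l=N$ we use $\kappa^2(\alpha-\gamma)=\tau$. Hence $u$ solves (3).

The vector $u'=u+x_0Je_0$ is orthogonal to $Je_0$, and

$$(\alpha-\gamma)\|u'\|^2\le(Tu'-Lu',u')=(Tu-Au,u')=\tau x_0^2.$$

Consequently $\|u\|\le\kappa x_0+x_0\le1$. Since $\hat u\perp e_{N+1}$, the error is at least $\kappa x_N=\frac12\prod\theta(jq)$. ∎

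For the upper bound we approximate the pair $(u,Au)$. Give each pair $(v,b)\in H\times H$ the coordinates

$$X=b-(\alpha-\sigma)v,\qquad Y=b-(\alpha+\sigma)v.$$

They determine the pair, and $v=(X-Y)/(2\sigma)$. Let $X^*,Y^*$ be the coordinates of $(u,Au)$.

From a current pair $(v,b)$, one call produces a trial pair $(v_1,b_1)$, with coordinates $X_1,Y_1$, in either of two ways:

$$\text{evaluation step:}\quad v_1=v,\quad b_1=Av; \tag{8}$$

$$\text{projection step:}\quad z=v-\frac{Tv-b}{\tau},\quad v_1=P_Mz,\quad b_1=Tv_1+\tau(z-v_1). \tag{9}$$

Coordinates of this kind underlie Peaceman–Rachford splitting [7]. The pair (9) is formed as in Tseng's method [12], and updating a primal–dual pair from points on two graphs is an idea of Eckstein and Svaiter [3]. The addition of quadratic inequalities in Lemma 4 resembles geometric descent [2].

**Lemma 3.**

*In an evaluation step,*

$$e^{2p}\|X_1-X^*\|^2\le\|Y_1-Y^*\|^2,\qquad X_1-X=Y_1-Y.$$

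*In a projection step,*

$$\|Y_1-Y^*\|\le\|X_1-X^*\|,\qquad(\tau+\sigma)\|X_1-X\|^2\le(\tau-\sigma)\|Y_1-Y\|^2.$$

**Proof**

With $d=v_1-u$ and $c=b_1-Au$, we have

$$(\alpha+\sigma)\|X_1-X^*\|^2-(\alpha-\sigma)\|Y_1-Y^*\|^2=2\sigma(\|c\|^2-\gamma^2\|d\|^2),$$

$$\|X_1-X^*\|^2-\|Y_1-Y^*\|^2=4\sigma(c-\alpha d,d).$$

In an evaluation step the first expression is nonpositive by (2), and both coordinates change by $b_1-b$.

In a projection step, (1), (3) and the characterization of $P_M$ give

$$(c,d)=(Td,d)+\tau(z-v_1,v_1-u)+(Tu-Au,v_1-u)\ge\alpha\|d\|^2.$$

So the second expression is nonnegative.

For the last assertion put $w=v_1-v$ and $S=T-\alpha I$. By (1),

$$\|Sw\|^2=\|Tw\|^2-2\alpha(Tw,w)+\alpha^2\|w\|^2\le\omega^2\|w\|^2. \tag{10}$$

From (9), $X_1-X=Sw-(\tau-\sigma)w$ and $Y_1-Y=Sw-(\tau+\sigma)w$. Therefore

$$(\tau-\sigma)\|Y_1-Y\|^2-(\tau+\sigma)\|X_1-X\|^2=2\sigma(\omega^2\|w\|^2-\|Sw\|^2)\ge0.\qquad∎$$

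Attach weights $\lambda,\mu>0$ to the current pair, and put

$$t=\mu/\lambda,\qquad \Phi=\lambda\|X-X^*\|^2+\mu\|Y-Y^*\|^2.$$

A step is completed by choosing new weights $\lambda',\mu'>0$ and setting

$$X'=X_1+\frac\lambda{\lambda'}(X-X_1),\qquad Y'=Y_1+\frac\mu{\mu'}(Y-Y_1). \tag{11}$$

Write $t',\Phi'$ for the new values of $t,\Phi$.

**Lemma 4.**

*We have $\Phi'\le\Phi$ in each of the following cases:*

*(i) an evaluation step with $\lambda'+e^{2p}\mu'=\lambda+e^{2p}\mu$ and $e^{-2p}t\le t'\le t$;*

*(ii) a projection step with $\lambda'+\mu'=\lambda+\mu$ and $t\le t'\le e^{2q}t$.*

**Proof**

By (11),

$$\lambda'\|X'-X^*\|^2=\lambda\|X-X^*\|^2+(\lambda'-\lambda)\Big(\|X_1-X^*\|^2-\frac\lambda{\lambda'}\|X_1-X\|^2\Big),$$

and likewise for $Y$ and $\mu$.

In case (i), put $\nu=\mu-\mu'\ge0$, so that $\lambda'-\lambda=e^{2p}\nu$. Lemma 3 gives

$$\Phi'-\Phi\le\nu\frac\lambda{\lambda'}\Big(\frac t{t'}-e^{2p}\Big)\|X_1-X\|^2\le0.$$

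In case (ii), put $\nu=\mu'-\mu=\lambda-\lambda'\ge0$. Lemma 3 gives

$$\Phi'-\Phi\le\nu\frac\mu{\mu'}\Big(\frac{t'}t\|X_1-X\|^2-\|Y_1-Y\|^2\Big)\le0.$$

This includes $q=\infty$, for then $\tau=\sigma$ and $X_1=X$. ∎

**Proof of Theorem 1**

*(a) Lower bound*

An $(m,n)$-method performs at most $r$ cycles. The functions $i\mapsto g(ip)$ and $j\mapsto g(jq)$, given the value $0$ at $0$, are nondecreasing and concave on the nonnegative integers. A sum of $r$ values of either function, with the total of the arguments bounded, is thus largest when that total is used in full and divided as evenly as possible. Lemmas 1 and 2, with $C\ge2$, now give the left side of (6).

*(b) Upper bound*

Put $s_k=\min(i_kp,j_kq)$, $\theta_k=\theta(s_k)$ and $\Theta=\prod_k\theta_k$. The $s_k$ are finite and nondecreasing.

Start from $(v,b)=(0,A0)$, with the weights determined by $t=e^{-s_1-p}$ and $\lambda+e^{2p}\mu=1$. Since $\|u\|\le1$ and $\|Au-A0\|\le\gamma$,

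$$\Phi\le\lambda\gamma^2(1+e^{-p})^2+\mu\gamma^2(1+e^p)^2=\gamma^2(1+e^{-p})^2. \tag{12}$$

For $k=1,\dots,r-1$, do the following.

1. Use $j_k$ projection steps to raise $t$ from $e^{-s_k-p}$ to $e^{s_k-p}$.
2. Use $i_{k+1}$ evaluation steps to lower $t$ to $e^{-s_{k+1}-p}$.

Finish with $j_r$ projection steps which raise $t$ to $\min(1,e^{s_r-p})$.

Within each group, change $t$ by equal factors and keep fixed the sum of weights specified in Lemma 4. That lemma applies because $2s_k\le2j_kq$ and $s_k+s_{k+1}\le2i_{k+1}p$. Hence (12) holds throughout. At most $m$ evaluations and $n$ projections are used.

At $t=e^{\pm s-p}$,

$$\frac{\lambda+\mu}{\lambda+e^{2p}\mu}=\frac{1+t}{1+e^{2p}t}=e^{-p}\theta(s)^{\pm1}.$$

Thus $\lambda+\mu$ begins at $e^{-p}/\theta_1$. It is unchanged by projection steps, and the evaluation group in stage $k$ multiplies it by $1/(\theta_k\theta_{k+1})$. Its final value is $e^{-p}\theta_r/\Theta^2$. By the Cauchy–Schwarz inequality, the final $v$ satisfies

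$$\|v-u\|^2\le\frac{\Phi}{4\sigma^2}\Big(\frac1\lambda+\frac1\mu\Big)\le\frac{(1+t)^2}{4t\,\theta_r}\cdot\frac{e^p(1+e^{-p})^2}{\sinh^2p}\,\Theta^2.$$

The first factor on the right is $1/\theta_r$ if $s_r\ge p$, and is $\cosh\frac{p+s_r}2\cosh\frac{p-s_r}2$ otherwise. In both cases it is at most $e^p$. Since $e^{-p}\le\gamma/\alpha$,

$$\|v-u\|\le\frac{2\Theta}{1-e^{-p}}\le C\Theta.$$

This proves (6).

Outside the stated exceptional cases, either $i_kp\le j_kq$ for every $k$, or $i_kp\ge j_kq$ for every $k$. The product of the maxima then equals the maximum of the products. ∎

**Remarks**

1. For $m=n$, which is the budget of $n$ steps of Noor's iteration, Theorems 1 and 5 show that the best possible replacement for (4) is
$$\max\Big\{\frac\gamma\alpha,\ \frac{\tau+\omega-(\alpha-\gamma)}{\tau+\omega+(\alpha-\gamma)}\Big\}.$$
By Theorem 6, (4) is never below $(\alpha\gamma+\omega\tau)/\beta^2$. For $\alpha=1$, $\beta=2$, $\gamma=\frac12$, these two numbers are about $0.760$ and $0.964$. As $\gamma\to0$, the first tends to $\sqrt{(\beta-\alpha)/(\beta+\alpha)}$, the Peaceman–Rachford factor of [4, Theorem 6.5].

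2. The joint rate cannot be recovered by counting each operation separately. Take $\alpha=\beta=1$ and $\gamma=\frac12$, so that (3) reads $u=P_MAu$. With unlimited projections the optimal error is of order $2^{-m}$. With unlimited evaluations it is of order $(2-\sqrt3)^n$. For $m=2n$ these give a lower bound of order only $(2-\sqrt3)^n\approx0.268^n$, whereas the true order is $3^{-n}$.

3. The method (8), (9), (11) has a fixed order of calls and solves no linear systems. Hence, wherever the bounds (6) agree, adapting the order to the answers gains at most a constant factor in the error. One more projection makes the output feasible without increasing its error.

4. The examples also fit in any space of even dimension at least $4(m+n+1)$. We have not determined the rate inside the exceptional interval, and we make no claim about randomized methods.

## Cost of Approximation

Many iterations have an inner loop of fixed length. The same arguments give the best rate for every such pattern.

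**Theorem 2.**

*Let $i,j,r\ge1$. Among deterministic methods with a bounded number of calls and at most $r$ cycles, each containing at most $i$ evaluations and at most $j$ projections, the optimal worst-case error is within a factor $C$ of*

$$\theta(\min(ip,jq))^r.$$

*If the restrictions involving $i$ and $j$ are removed, it is within a factor $C$ of*

$$\Big(\frac{\gamma}{\alpha+\sqrt{\alpha^2-\gamma^2}}\Big)^r.$$

**Proof**

The lower bounds follow from Lemmas 1 and 2, because $\theta$ is decreasing and $e^{-p}\le\theta\le1$. For the first upper bound, apply part (b) of the proof of Theorem 1 with all $i_k=i$ and all $j_k=j$. That part needs only that the $s_k$ be nondecreasing. For the second, let $i,j\to\infty$. ∎

We next ask whether the two kinds of operation can both be used as sparingly as possible. Put

$$m_\varepsilon=\frac{\log(1/\varepsilon)}{g(p)},\qquad n_\varepsilon=\frac{\log(1/\varepsilon)}{g(q)}.$$

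**Theorem 3.**

*Fix $0<\gamma<\alpha\le\beta$ and let $\varepsilon\to0$. The least $m$ such that $E(m,n)\le\varepsilon$ for some $n$ is $m_\varepsilon+O(1)$. The least $n$ such that $E(m,n)\le\varepsilon$ for some $m$ is $n_\varepsilon+O(1)$. One can have $E(m,n)\le\varepsilon$ with both $m/m_\varepsilon\to1$ and $n/n_\varepsilon\to1$ if and only if*

$$\beta^2=\alpha^2+\gamma^2.$$

**Proof**

Concavity gives $g(ks)\le kg(s)$ for $k\ge1$. So, by (6),

$$E(m,n)\ge C^{-1}\max\{\theta(p)^m,\theta(q)^n\}.$$

Letting one count run through the multiples of the other in (6), we obtain

$$\inf_nE(m,n)\le C\theta(p)^m,\qquad\inf_mE(m,n)\le C\theta(q)^n.$$

The first two assertions follow.

Since $\sinh p=\sigma/\gamma$, the equation $\beta^2=\alpha^2+\gamma^2$ is equivalent to $p=q$. When it holds, take $m=n$.

Suppose that $p<q$ and that both counts are attained. Then $m/n\to\rho=g(q)/g(p)>1$, so $r=n$ for small $\varepsilon$. By (6) and Jensen's inequality,

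$$\log(1/\varepsilon)\le\log C+n\,g(mp/n).$$

Divide by $n_\varepsilon$ and pass to the limit. Strict concavity gives

$$g(q)\le g(\rho p)<\rho g(p)=g(q),$$

a contradiction. If $q<p$, exchange $(m,p)$ with $(n,q)$. ∎

## Antimonotone Operators

The operators in Lemmas 1 and 2 need not be antimonotone. A shift carries the results over to the class defined by

$$\|Av-Aw\|^2\le-\gamma(Av-Aw,v-w)\qquad\text{for all }v,w\in H. \tag{13}$$

These operators are antimonotone and $\gamma$-Lipschitz. By the Baillon–Haddad theorem [1], they include every $\gamma$-Lipschitz Fréchet derivative of a concave functional on $H$.

**Theorem 4.**

*Let $a$ range over the forms satisfying (1), and let $A$ range over the class (13), with any $\gamma>0$. Then Theorems 1 and 2 hold with $\alpha,\beta,\gamma$ replaced in all their formulas by*

$$\alpha'=\alpha+\frac\gamma2,\qquad\beta'=\sqrt{\alpha'^2+\beta^2-\alpha^2},\qquad\gamma'=\frac\gamma2.$$

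**Proof**

Put $T'=T+\gamma'I$ and $A'=A+\gamma'I$. Inequality (3) is unchanged, and an evaluation of $A'$ is equivalent to one of $A$. Condition (13) says exactly that $A'$ is $\gamma'$-Lipschitz. The value of $\omega$ is the same for both sets of constants.

The upper bounds used the form only through coercivity and (10). The operator $T'$ has coercivity constant $\alpha'$, and $\|T'-\alpha'I\|=\|T-\alpha I\|\le\omega$. For the lower bounds, $T'=\alpha'I+\omega J$ corresponds to $T=\alpha I+\omega J$, which satisfies (1). ∎

For $\gamma<\alpha$ these lower bounds apply to the antimonotone Lipschitz operators considered in [9]. We do not claim that they are sharp for that larger class, or that they persist when $A$ is required to be a derivative.

## Appendix

**Theorem 5.**

*The function $g=-\log\theta$ is strictly increasing and strictly concave on $[0,\infty)$, with $g(0)=0$ and $g(\infty)=p$. Moreover,*

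$$\theta(p)=\frac\gamma\alpha,\qquad\theta(q)=\frac{\tau+\omega-(\alpha-\gamma)}{\tau+\omega+(\alpha-\gamma)}.$$

**Proof**

Differentiation gives $g'(s)=\sinh p/(\cosh s+\cosh p)$, which is positive and strictly decreasing. The values at $0$, $p$ and $\infty$ follow from (5). By the addition formula,

$$\theta(s)=\frac{1-\tanh\frac s2\tanh\frac p2}{1+\tanh\frac s2\tanh\frac p2}.$$

Now substitute $\tanh\frac p2=(\alpha-\gamma)/\sigma$ and $\tanh\frac q2=\sigma/(\tau+\omega)$. ∎

**Theorem 6.**

*For every $\zeta>0$, the factor (4) is at least $(\alpha\gamma+\omega\tau)/\beta^2$.*

**Proof**

Let $c=(\alpha\gamma+\omega\tau)/\beta^2$ and $s=(\alpha\tau-\omega\gamma)/\beta^2$. Then $c^2+s^2=1$ and $c\alpha-s\omega=\gamma$. Hence

$$\sqrt{(1-\zeta\alpha)^2+\zeta^2\omega^2}+\zeta\gamma\ge c(1-\zeta\alpha)+s\zeta\omega+\zeta\gamma=c.\qquad∎$$
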